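# Scaffolding Sets from a Second Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collection of sets *scaffolds* a probability function $p^*$ if every predictor that is multi-calibrated on the collection is close to $p^*$. A representation with $r$ coordinates scaffolds $p^*$ at zero calibration error, under every distribution, exactly when the superlevel sets of $p^*$ are halfspaces in that representation. We show that this qualitative condition suffices for efficient learning once each training individual has *two* independent outcomes. In time polynomial in $r$, $1/\varepsilon$ and the bit length of the data, we find $O(\varepsilon^{-1/2})$ halfspaces on which $\varepsilon$-multi-calibration forces mean squared error $O(\varepsilon)$. No smoothness, margin, norm or distributional assumption is needed. With *one* outcome per individual, the same task is as hard as worst-case lattice problems, even for a network of six ReLUs. Our main tool is an algorithm that multi-calibrates with respect to groups whose membership is visible only during training.

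## 1 Introduction

A risk score is meant to report the probability $p^*(x)$ that an individual with features $x$ has a positive outcome. What can be checked from data is calibration: among the people who receive score $v$, about a $v$ fraction should be positive. Multi-calibration, due to Hébert-Johnson, Kim, Reingold and Rothblum [14], imposes this on every set in a collection. Whether the resulting scores are correct depends on the collection.

Burhanpurkar, Deng, Dwork and Zhang [5] asked how to find *scaffolding sets*, meaning a small collection on which multi-calibration forces closeness to $p^*$. The level sets of $p^*$ would serve, and [5] approximates them by cutting an $r$-dimensional representation $h(x)$ into $B^r$ boxes. Their guarantee requires $p^*$ to be a Hölder function of $h$, and the coordinates of $h$ to have well-behaved densities. For single-index networks they obtain $h$ from symmetric or Gaussian inputs.

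The cost $B^r$ is prohibitive for a wide representation, so one would like to use the coordinates of $h$ directly. This works in principle exactly when each set $\{p^*>v\}$ is a halfspace in $h$ (Proposition 1). Such functions are Kalai's *nested halfspace functions* [19]. For deterministic outcomes, linear programming learns them with no further assumption. For general probabilities, the known distribution-free algorithms pay polynomially for a Lipschitz constant or an inverse margin, and these can be exponential in the size of the input. *If the level sets of $p^*$ are linearly separable, can they be found efficiently from Boolean outcomes?*

The answer depends on whether the event can be repeated once. Suppose that each training individual has a second outcome $Y'$, independent of the first given $x$. Then two groups scaffold every $p^*$: the whole population, and the individuals with $Y'=1$ (Lemma 5). The second group is not a function of $x$. The algorithm of [14] corrects a score by looking up group membership, so it cannot use this group. We show how to calibrate on such a group without looking up membership at prediction time.

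**Our Contributions.**

1. **Blind multi-calibration** (Theorem 3). Suppose that the superlevel sets of $p^*$ are halfspaces in $h$. We are given any groups whose membership is recorded for the training individuals and is independent of the outcome given $x$. In polynomial time we find a predictor that depends only on $h(x)$ and is multi-calibrated on all of them. Membership need not be predictable from $x$.

2. **Two outcomes suffice** (Corollary 6 and Theorem 7). Under the same hypothesis and for every distribution, two outcomes per individual suffice to learn $p^*$ and to construct scaffolding sets in polynomial time. The number of samples does not depend on the weights or the bit length. The second outcome may be replaced by a weak proxy. If $p^*$ is only $\eta$-close in $L_1$ to the class, the squared error grows by $O(r\eta)$.

3. **Examples** (Section 4). The result covers single-index networks whose link has boundedly many monotone pieces, ratios of linear functions, attention heads, and probabilistic decision lists. In each case the weights and the input distribution are arbitrary.

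4. **One outcome does not suffice** (Theorem 10). A polynomial-time algorithm using one outcome per individual would give a polynomial-time quantum algorithm for approximating the shortest vector problem within a polynomial factor. The hard $p^*$ is a single-index network with six ReLUs.

With about $\varepsilon^{-1}\log(r/\varepsilon)$ outcomes per individual, one could average them, discard borderline cases, and solve a linear program for each level. Two outcomes say very little about any one individual, yet they suffice at every accuracy.

### 1.1 Additional Related Work

Kearns and Schapire [22] introduced the learning of probabilistic concepts, and learned decision lists whose probabilities are suitably ordered. Kalai [19] learned Lipschitz nested halfspace functions on the unit ball, which is the closest predecessor of Corollary 6. Distribution-free algorithms for monotone single-index models [20, 18, 13, 15] likewise assume bounded norms and Lipschitz links. Non-Lipschitz monotone links are treated in [27] for Gaussian inputs.

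Globus-Harris et al. [12] characterize when multi-calibration implies accuracy through a weak learning condition. Proposition 1 is a geometric form of that condition at zero error. Our outer loop is their level-set boosting, which descends from [23, 19], applied to several moments at once. Calibration of higher moments goes back to [17]. For the sample complexity of multi-calibration on a given collection, see [6].

Repeated outcomes are used in [16, 1] to *measure* the uncertainty that remains in a predictor. We use them to make learning computationally feasible. Information available only in training is called privileged information in [26]. Diana et al. [10] handle unavailable group membership by learning proxies for it with an optimization oracle.

To avoid margins we use Forster's radial isotropic position [11], in the algorithmic form of Diakonikolas, Kane and Tzamos [9]. They apply it to noisy halfspaces, where it replaces the outlier removal of [3]. Our main new step, Lemma 4, is related in spirit to the use of Forster's theorem with a measure bounded from below in [24].

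Our lower bound starts from continuous LWE [4]. That problem was combined with polynomial feature maps in [7, 25] to prove hardness for noisy halfspaces. The difficulty of detecting a hyperplane that carries noticeable mass appears in [8] as a statistical query lower bound.

## 2 Preliminaries

### 2.1 Notation

An individual has features $X\in\mathcal X$. A *representation* is a known map $h:\mathcal X\to\mathbb Q^r$ with $h_1\equiv1$. A *halfspace* is a set $\{x:\langle w,h(x)\rangle>0\}$ with $w\in\mathbb R^r$. Every number given to an algorithm is a rational of at most $b$ bits. A *predictor* is a function from $\mathcal X$ to $[0,1]$ that takes finitely many values.

We write $\|f\|_2^2=\mathbb E f(X)^2$ for functions, $\|\cdot\|$ for Euclidean and Frobenius norms, and $\mathrm{TV}$ for total variation distance. The letter $C$ denotes a sufficiently large universal constant.

**Data Generation Model.** We observe i.i.d. copies of $(X,Y,Z_1,\dots,Z_K)$. The outcome $Y\in[0,1]$ satisfies $\mathbb E[Y\mid X]=p^*(X)$, and the law of $X$ is arbitrary. The *signals* $Z_k\in[0,1]$ are seen in training only. For a signal $Z$ we write $z(x)=\mathbb E[Z\mid X=x]$.

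**Definition 1 (Admissible signals and proxies).** A signal $Z$ is *admissible* if $\mathrm{Cov}(Y,Z\mid X)$ is almost surely equal to a constant, which need not be known. An admissible signal is a *$\kappa$-proxy*, for $\kappa>0$, if $z=\psi\circ p^*$ for some $\psi:[0,1]\to[0,1]$ with $\psi(s)-\psi(t)\ge\kappa(s-t)$ whenever $s\ge t$.

The indicator of any subset of $\mathcal X$ is admissible. So is membership in any group that is independent of $Y$ given $X$. A *second outcome* $Y'$, which given $X$ is an independent copy of $Y$, is a $1$-proxy. If $\mathrm{Var}(Y\mid X)$ is constant, as in regression with bounded additive noise, then $Y$ itself is a $1$-proxy.

### 2.2 Multi-calibration

**Definition 2 (Multi-calibration).** The calibration error of a predictor $\hat p$ on a signal $Z$ is
$$\mathrm{err}(\hat p;Z)=\sum_v\Big|\mathbb E\big[(p^*(X)-v)\,z(X)\,\mathbf 1\{\hat p(X)=v\}\big]\Big|.$$
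The predictor is *$\alpha$-multi-calibrated* on a collection of signals if its error on each is at most $\alpha$. We identify a set with its indicator.

When $\mathrm{Cov}(Y,Z\mid X)=0$, the expectation equals $\mathbb E[(Y-v)Z\,\mathbf 1\{\hat p(X)=v\}]$, so this is the usual averaged notion. For sets it is implied by the conditional notion of [5]. Our scaffolding sets are therefore also scaffolding sets in their sense.

### 2.3 Problem setup

**Definition 3 (Linear level sets).** Let $\mathcal N(h)$ be the class of functions $p:\mathcal X\to[0,1]$ such that $\{p>v\}$ is a halfspace for every $v\in[0,1]$. Let
$$\eta=\inf_{p\in\mathcal N(h)}\mathbb E|p^*(X)-p(X)|.$$

The halfspaces need not be parallel, and they need to be nested only on $\mathcal X$. The next proposition shows that $\mathcal N(h)$ is exactly the class that $h$ can scaffold.

**Proposition 1.** *For finite $\mathcal X$, the following are equivalent.*

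1. *$p^*\in\mathcal N(h)$.*
2. *Under every distribution on $\mathcal X$, every predictor with $\mathbb E[(Y-v)h_j(X)\mathbf 1\{\hat p(X)=v\}]=0$ for all $j$ and $v$ equals $p^*$ almost surely.*

The proof is in the appendix. The proposition concerns zero calibration error and gives no bound when the error is positive. Our task is to find, in polynomial time, sets that force accuracy even when the calibration error is as large as the target accuracy.

## 3 Main Results

### 3.1 The Blind Multi-calibration Algorithm

The algorithm predicts $Y$, $Z_k$ and $YZ_k$ together. On each joint level set of the three predictions it rescales the representation and looks for linear or quadratic structure in the residuals. The rescaling comes from the following result.

**Lemma 2 (Forster decomposition [9]).** *Given nonzero points $u_1,\dots,u_n\in\mathbb Q^r$, one can compute in polynomial time a nonzero subspace $V$ that contains at least $n\dim(V)/r$ of them, and an invertible linear map $A:V\to V$, such that for every unit vector $\theta\in V$,*
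$$\frac1{|\{i:u_i\in V\}|}\sum_{i:\,u_i\in V}\frac{\langle\theta,Au_i\rangle^2}{\|Au_i\|^2}\ge\frac1{2\dim V}.$$

Repeated points are allowed, since they can be replaced by distinct positive multiples. Given $(V,A)$, write $\mathbf 1_V(x)=\mathbf 1\{h(x)\in V\}$ and define
$$\phi(x)=\begin{cases}Ah(x)/\|Ah(x)\|&h(x)\in V,\\0&\text{otherwise,}\end{cases}
\qquad
\Psi(x)=\tfrac12\big(1,\ \mathbf 1_V(x),\ \phi(x),\ \phi(x)\phi(x)^\top\big).\tag{1}$$
We regard $\Psi(x)$ as a single vector, so $\|\Psi(x)\|\le1$. We call $\phi$ *spread* under a distribution if $\mathbb E\langle\theta,\phi(X)\rangle^2\ge1/(4r)$ for every unit $\theta\in V$.

For $\alpha,\delta\in(0,1)$, set
$$\gamma=\lceil90r/\alpha\rceil^{-2},\qquad M=(1+1/\gamma)^3,\qquad T=1+(2K+1)/\gamma,\qquad L=\log(4TKM/\delta).$$
Here $\gamma$ is the spacing of the grid $\Gamma=\{0,\gamma,\dots,1\}$, while $M$ bounds the number of cells and $T$ the number of rounds. The sample sizes are
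$$n_0=\lceil C(r^4+1/\gamma)L\rceil,\qquad n_1=\lceil Cn_0M/\gamma\rceil,\qquad n_2=\lceil CL/\gamma^2\rceil.$$

> **Algorithm 1: Blind Multi-calibration**
>
> **Input:** The representation $h$, the parameters $\alpha$ and $\delta$, and samples of $(X,Y,Z_1,\dots,Z_K)$.
>
> **Step 1:** Initialize functions $f_0,f_1,f_1',\dots,f_K,f_K':\mathcal X\to\Gamma$ to zero. Write $F_k=(f_0,f_k,f_k')$ and $U_k=(Y,Z_k,YZ_k)$. The level sets of $F_k$ are its *cells*.
>
> **Step 2:** For each $k$, draw $n_1$ fresh samples. Call a cell of $F_k$ *active* if it receives at least $2n_0$ of them. For each active cell $S$:
>
> - Apply Lemma 2 to $h$ at the first $n_0$ samples in $S$, and form $\phi_S$ and $\Psi_S$ by (1).
> - Let $\hat G_S$ be the average of $(U_k-F_k(X))\Psi_S(X)^\top$ over the next $n_0$ samples in $S$.
> - On $S$, let $F_k^+$ be $F_k+\hat G_S\Psi_S$, with each coordinate clipped to $[0,1]$ and rounded to $\Gamma$.
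>
> On the other cells, let $F_k^+=F_k$.
>
> **Step 3:** For each $k$, use $n_2$ fresh samples to estimate the gain
> $$\Delta_k=\mathbb E\|U_k-F_k(X)\|^2-\mathbb E\|U_k-F_k^+(X)\|^2.$$
> If some estimate is at least $2\gamma$ and fewer than $T$ rounds have been run, replace $F_k$ by $F_k^+$ for one such $k$ and return to Step 2.
>
> **Step 4:** Output $\hat p=f_0$.

Every update is a function of $h(x)$ and the current predictions. Hence $\hat p$ is a function of $h(x)$ alone.

**Theorem 3 (Blind multi-calibration).** *Let $Z_1,\dots,Z_K$ be admissible signals. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\mathrm{err}(\hat p;Z_k)\le\alpha+8r\eta\qquad\text{for all }k\in[K].$$
*The algorithm uses $\mathrm{poly}(r,K,1/\alpha,\log(1/\delta))$ samples. Its running time, and the time to evaluate $\hat p$ from $h(x)$, are polynomial in these parameters and $b$.*

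To see the idea, take $Z=Y'$ and a cell with predicted mean $v$. Let $\ell$ be the normalized linear function that defines $\{p^*>v\}$. Since $(p^*-v)\ell\ge0$, a linear test detects every error that lies away from the hyperplane. So if the linear tests pass, then $p^*\approx v$ wherever $\ell$ is not small, and Lemma 2 ensures that this part of the cell has noticeable mass. The mean squared residual is nearly zero on that part. Either it is nearly zero on the whole cell, or the quadratic test $\ell^2$ improves the prediction of the second moment.

*Proof of Theorem 3.* We first analyze a single cell.

**Lemma 4.** *Let $Z$ be admissible and let $\phi$ be spread. For constants $v,a,a'\in[0,1]$, put*
$$R=(Y-v,\ Z-a,\ YZ-a'),\qquad G=\mathbb E[R\,\Psi(X)^\top].$$
*Then for every $p\in\mathcal N(h)$,*
$$\big|\mathbb E[(p^*-v)z]\big|\le28r\|G\|+8r\,\mathbb E|p^*-p|.$$

*Proof of Lemma 4.* Write $e=\mathbb E|p^*-p|$. Call the functions $1$, $\pm\mathbf 1_V$, $\langle\theta,\phi\rangle$ and $\langle\theta,\phi\rangle^2$, for unit $\theta\in V$, *tests*. Each test $t$ is the inner product of $\Psi$ with a vector of norm $2$. Therefore
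$$|\mathbb E[R_i\,t(X)]|\le2\|G\|\qquad(i=1,2,3).\tag{2}$$

We claim that there is a function $\ell$ such that $\ell$ and $\ell^2$ are both tests and
$$|\ell|\le1,\qquad(p-v)\ell\ge0,\qquad\mathbb E\ell^2\ge1/(4r).\tag{3}$$
Let $\{p>v\}=\{\langle w,h\rangle>0\}$. There are two cases.

- If $w$ is not orthogonal to $V$, there is a unit $\theta\in V$ such that $u\mapsto\langle\theta,Au\rangle$ is a positive multiple of $u\mapsto\langle w,u\rangle$ on $V$. Take $\ell=\langle\theta,\phi\rangle$.
- If $w$ is orthogonal to $V$, then $p(x)\le v$ whenever $h(x)\in V$. Take $\ell=-\mathbf 1_V$. Then $\mathbb E\ell^2=\mathbb E\|\phi\|^2\ge1/(4r)$.

This proves the claim. By (3), pointwise,
$$|p^*-v|\,|\ell|\le(p-v)\ell+|p^*-p|\le(p^*-v)\ell+2|p^*-p|.$$
Let $W=(p^*-v)z$. Since $|z|\le1$ and $\ell^2\le|\ell|$, applying (2) with $i=1$ gives
$$|\mathbb E[W\ell^2]|\le\mathbb E\big[|p^*-v|\,|\ell|\big]\le2\|G\|+2e.\tag{4}$$

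By admissibility, $\mathbb E[YZ\mid X]=p^*z+c$ for a constant $c$. With the constant $\mu=a'-va-c$, this says
$$W-\mu=\mathbb E[R_3-vR_2\mid X].$$
By (2), every test $t$ then satisfies
$$|\mathbb E[(W-\mu)t]|\le4\|G\|.\tag{5}$$
Taking $t=\ell^2$ in (5), and using (3) and (4), we obtain $|\mu|\le4r(6\|G\|+2e)$. Taking $t=1$, we obtain
$$|\mathbb EW|\le|\mu|+4\|G\|\le28r\|G\|+8re.\qquad\square$$

*Sampling errors.* For an active cell $S$ of $F_k$, let
$$G_S=\mathbb E\big[(U_k-F_k(X))\Psi_S(X)^\top\mid X\in S\big].$$
We claim that, with probability at least $1-\delta$, the following hold in every round and for every $k$:

- (a) every cell of probability at least $\gamma/M$ is active;
- (b) for every active cell $S$, the map $\phi_S$ is spread conditionally on $X\in S$;
- (c) for every active cell $S$, we have $\|\hat G_S-G_S\|^2\le\gamma$;
- (d) the estimate of $\Delta_k$ is within $\gamma$ of its true value.

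Condition on the earlier rounds. Item (a) is a Chernoff bound, and (d) is Hoeffding's inequality. Given which cell each sample falls in, the samples in a cell are i.i.d. from the conditional distribution. The matrices averaged in $\hat G_S$ have norm at most $\sqrt3$, so $\mathbb E\|\hat G_S-G_S\|\le\sqrt{3/n_0}$. The bounded differences inequality then gives (c).

For (b), Lemma 2 shows that the empirical mean of $\langle\theta,\phi_S\rangle^2$ is at least $1/(2r)$ for every unit $\theta\in V$. For $s\in[0,1]$, we have
$$\{\langle\theta,\phi\rangle^2>s\}=\{\mathrm{dist}(h,V)^2\le0\}\cap\{\langle\theta,Ah\rangle^2>s\|Ah\|^2\},$$
where $A$ is extended by zero on $V^\perp$. This is an intersection of two quadratic inequalities in $h$. As $V,A,\theta$ and $s$ vary, these sets have VC dimension $O(r^2)$. By the choice of $n_0$, their empirical and true probabilities differ by at most $1/(4r)$, uniformly. Integrating over $s$ gives (b).

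Each of these events, for one round, one $k$ and at most one cell, fails with probability at most $\delta/(4TKM)$. A union bound proves the claim. We assume (a)–(d) from now on.

*Termination.* The potential
$$\mathbb E(Y-f_0)^2+\sum_{k=1}^K\big(\mathbb E(Z_k-f_k)^2+\mathbb E(YZ_k-f_k')^2\big)$$
lies in $[0,2K+1]$. By (d), a candidate with estimated gain at least $2\gamma$ lowers it by at least $\gamma$. Hence, by round $T$, there is a round with no such candidate. The algorithm stops in that round, and $\Delta_k<3\gamma$ for every $k$.

*The last round.* Fix $k$. On an active cell $S$, write $R=U_k-F_k(X)$. Since $\|\Psi_S\|\le1$,
$$\mathbb E\big[\|R\|^2-\|R-\hat G_S\Psi_S\|^2\mid X\in S\big]\ge2\langle\hat G_S,G_S\rangle-\|\hat G_S\|^2=\|G_S\|^2-\|\hat G_S-G_S\|^2.$$
Clipping does not increase the loss. Rounding moves each of the three coordinates by at most $\gamma$, so it increases the loss by at most $6\gamma$. Together with (c), this gives
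$$\sum_{S\text{ active}}\Pr(S)\|G_S\|^2\le\Delta_k+7\gamma\le10\gamma.\tag{6}$$

Conditioning on a cell preserves admissibility, and $F_k$ is constant on the cell. By (b), Lemma 4 therefore applies to every active cell. By (a), the inactive cells have total probability at most $\gamma$. Each level set of $f_0$ is a union of cells. So for every $p\in\mathcal N(h)$, Cauchy–Schwarz and (6) yield
$$\mathrm{err}(f_0;Z_k)\le\gamma+28r\sqrt{10\gamma}+8r\,\mathbb E|p^*-p|\le90r\sqrt\gamma+8r\,\mathbb E|p^*-p|.$$
We have $90r\sqrt\gamma\le\alpha$. Taking the infimum over $p$ proves the bound.

*Complexity.* There are at most $TKM$ calls to Lemma 2, each on $n_0$ original values of $h$. The predictor stores $(V,A,\hat G_S)$ for the active cells of each accepted update, and replays these updates on a new point. Its state always lies on the grid, so bit lengths do not accumulate. The square roots in (1) need only inverse-polynomial accuracy, because the numerical error fits within (c) and the rounding allowance $\gamma$. $\square$

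### 3.2 Accuracy Analysis

A proxy and the constant signal together form a scaffold for every $p^*$.

**Lemma 5.** *If $Z$ is a $\kappa$-proxy, then every predictor satisfies*
$$\kappa\|\hat p-p^*\|_2^2\le\mathrm{err}(\hat p;Z)+\mathrm{err}(\hat p;1).$$

*Proof.* Pointwise, $\kappa(p^*-\hat p)^2\le(p^*-\hat p)\psi(p^*)-(p^*-\hat p)\psi(\hat p)$. The first term has mean at most $\mathrm{err}(\hat p;Z)$. In the second, $\psi(\hat p)\in[0,1]$ is constant on each level set of $\hat p$, so its mean has absolute value at most $\mathrm{err}(\hat p;1)$. $\square$

Applying Theorem 3 to the signals $Z$ and $1$, with $\alpha=\kappa\varepsilon/2$, gives the following.

**Corollary 6 (Learning $p^*$).** *Given samples of $(X,Y,Z)$, where $Z$ is a $\kappa$-proxy, one can find with probability at least $1-\delta$ a predictor with*
$$\|\hat p-p^*\|_2^2\le\varepsilon+16r\eta/\kappa.$$
*This takes $\mathrm{poly}(r,1/\kappa,1/\varepsilon,\log(1/\delta))$ samples, and time polynomial in these parameters and $b$. In particular, every $p^*\in\mathcal N(h)$ is learnable in polynomial time, under every distribution, from two Boolean outcomes per individual. It is also learnable from one real outcome of constant conditional variance.*

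If $p^*$ is Boolean, then $Y$ is its own second outcome. In that case the factor $O(r)$ matches the classical approximation ratio for agnostically learning halfspaces that follows from [21]. This case also shows that Theorem 3 needs some hypothesis on $p^*$: by Lemma 5, blind multi-calibration for a Boolean class is at least as hard as learning that class.

We next recover the level sets themselves. Anyone who later calibrates on them needs only single outcomes.

**Theorem 7 (Scaffolding sets).** *Let $p^*\in\mathcal N(h)$, let $Z$ be a $\kappa$-proxy, and let $N=\lceil4/\sqrt\varepsilon\rceil$. In time $\mathrm{poly}(r,b,1/\kappa,1/\varepsilon,1/\delta)$ one can find halfspaces $H_1,\dots,H_N$ such that, with probability at least $1-\delta$, every predictor $q$ that is $\alpha$-multi-calibrated on $\{\mathcal X,H_1,\dots,H_N\}$ satisfies*
$$\|q-p^*\|_2^2\le\varepsilon+4\alpha.$$

The proof learns $p^*$ so accurately that a fresh sample can be labeled without mistakes, and then uses linear programming.

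*Proof.* Let $m=\lceil CN^3r\log(3N/\delta)\rceil$. By Corollary 6, with probability at least $1-\delta/3$ we obtain $\hat p$ with $\|\hat p-p^*\|_2^2\le\delta/(3mN^2)$. Draw $m$ fresh unlabeled points. By Markov's inequality and a union bound, with probability at least $1-\delta/3$ all of them satisfy $|\hat p-p^*|<1/N$.

For $j\in[N]$, let
$$B_j^+=\{\hat p\ge(j+1)/N\},\qquad B_j^-=\{\hat p\le(j-1)/N\}.$$
Find $w_j$ with $\langle w_j,h\rangle\ge1$ on the sample points in $B_j^+$ and $\langle w_j,h\rangle\le0$ on those in $B_j^-$. This linear program is feasible, because a positive multiple of the vector defining $\{p^*>j/N\}$ satisfies it. Put $H_j=\{\langle w_j,h\rangle>0\}$.

As $H$ ranges over halfspaces, the error sets $(B_j^+\setminus H)\cup(B_j^-\cap H)$ have VC dimension at most $r$. The error set of $H_j$ contains no sample point. By the $\epsilon$-net theorem, with probability at least $1-\delta/3$, the error set of every $H_j$ has probability at most $N^{-3}$.

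Let $\tilde p=\frac1N\sum_j\mathbf 1_{H_j}$. Outside the $N$ error sets we have $|\tilde p-\hat p|\le2/N$. Thus $\|\tilde p-\hat p\|_2^2\le5/N^2$, and
$$\|\tilde p-p^*\|_2\le(\sqrt5+1)/N\le\sqrt\varepsilon.$$

Now let $q$ be $\alpha$-multi-calibrated. Calibration on the $H_j$ gives $|\mathbb E(p^*-q)\tilde p|\le\alpha$. Calibration on $\mathcal X$ gives $|\mathbb E(p^*-q)q|\le\alpha$. Hence
$$\|p^*-q\|_2^2\le\mathbb E(p^*-q)(p^*-\tilde p)+2\alpha\le\tfrac12\|p^*-q\|_2^2+\tfrac12\|p^*-\tilde p\|_2^2+2\alpha.\tag{7}$$
Rearranging completes the proof. $\square$

**Remark 8 (Detecting success).** As noted in [5], the success of a scaffolding algorithm cannot in general be detected from single outcomes. With a second outcome one has the standard identity $\mathbb E[(Y-\tilde p)(Y'-\tilde p)]=\|\tilde p-p^*\|_2^2$. Inequality (7) holds for every $p^*$. So $O(\varepsilon^{-2}\log(1/\delta))$ held-out pairs certify the scaffolding property up to an additive $\varepsilon$, whether or not $p^*\in\mathcal N(h)$.

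## 4 Representations with Linear Level Sets

The results above apply to any $h$, including a hidden layer of a trained network. For several standard models a suitable $h$ can be written down in advance. In this section $\mathcal X\subseteq\mathbb Q^d$ consists of points of bounded bit length, so it is finite.

**Proposition 9.** *In each of the following cases, $p^*\in\mathcal N(h)$.*

1. *(Single-index networks.) $p^*(x)=g(\langle w,x\rangle)$, where $\mathbb R$ is the union of $J$ consecutive closed intervals on each of which $g$ is monotone. Here $h$ lists the monomials of degree at most $J$, so $r\le(d+1)^J$.*
2. *(Ratios.) $p^*=g(\langle a,h\rangle/\langle a',h\rangle)$, where $g$ is nondecreasing and $\langle a',h\rangle>0$ on $\mathcal X$.*
3. *(Probabilistic decision lists.) $\mathcal X=\{0,1\}^d$, and $p^*(x)$ is the value $v_i$ attached to the first satisfied conjunction in a list $T_1,\dots,T_m$, where each $T_i$ has at most $k$ literals and $T_m\equiv1$. Here $h$ lists all such conjunctions, so $r\le(2d+1)^k$.*

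*Proof.* Fix $v\in[0,1]$.

(1) Sort the finitely many values of $\langle w,x\rangle$. Along this sequence, the indicator of $g>v$ changes at most $J$ times. Place a simple root in each gap where it changes. With the right sign, the resulting polynomial in $\langle w,x\rangle$ is positive exactly on $\{p^*>v\}$.

(2) By finiteness, $\{p^*>v\}$ is the set on which the ratio exceeds some real number $t$. This set is $\{\langle a-ta',h\rangle>0\}$.

(3) Use $\sum_i s_i2^{-i}T_i$, where $s_i=1$ if $v_i>v$ and $s_i=-1$ otherwise. The first satisfied term determines the sign. $\square$

Case 1 covers the single-index ReLU networks of [5, Sections 4.1 and 4.2] in polynomial time when they have a bounded number of units. It needs neither symmetric or Gaussian inputs nor the condition $\mathbb Eg'\ne0$ used there.

Case 2 needs no lower bound on the denominator. It includes rational functions of bounded degree. It also includes a softmax attention head over a vocabulary of size $s$. If the query token is $i$ and token $j$ occurs $n_j$ times in the context, the head outputs
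$$\frac{\sum_jn_je^{a_{ij}}u_{ij}}{\sum_jn_je^{a_{ij}}}.$$
This is a ratio of linear functions of the $s^2$ features $n_j\mathbf 1\{\text{query}=i\}$, whatever the scores $a_{ij}$ and values $u_{ij}$.

Case 3 places no ordering condition on the probabilities. A decision tree with $s$ leaves can be rewritten as a list with $k\le\log_2s$ and the same leaf values [2]. Trees with probabilities at their leaves are therefore covered in time $d^{O(\log s)}\mathrm{poly}(1/\varepsilon)$.

## 5 The Power of a Second Outcome

Statistically, one outcome per individual is enough. Every function in $\mathcal N(h)$ is uniformly within $1/N$ of an average of $N$ halfspace indicators, and least squares over such averages needs only polynomially many samples. We now show that there is no efficient substitute for this search. Let $h^{(2)}$ list the monomials of degree at most two in $x\in\mathbb Q^d$.

**Theorem 10.** *Consider the instances in which $X\in\mathbb Q^d$ has at most $d$ bits per coordinate, $Y\in\{0,1\}$, and $p^*\in\mathcal N(h^{(2)})$ has the form*
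$$p^*(x)=\tfrac12+\sum_{i=1}^6c_i\max\{0,\langle w,x\rangle-t_i\}.$$
*Suppose that an algorithm runs in time $\mathrm{poly}(d)$ on samples of $(X,Y)$ and, on every such instance, outputs with probability at least $2/3$ a polynomial-time predictor with $\|\hat p-p^*\|_2^2\le1/(80\sqrt d)$. Then there is a polynomial-time quantum algorithm for $\mathrm{GapSVP}$ with a polynomial approximation factor.*

With two outcomes, Corollary 6 solves all of these instances in polynomial time. The lower bound also applies to constructing efficiently decidable scaffolding sets that tolerate inverse-polynomial calibration error, since the algorithm of [14] would turn such sets into an accurate predictor.

The proof starts from a distribution that looks Gaussian but is concentrated on thin parallel layers with a hidden normal $w$. We multiply each point by a random scalar. This blurs every layer except the one through the origin. We then shift each point by a tiny amount, with a sign that encodes its outcome. The sign can be read off on the central layer, and is statistically invisible everywhere else.

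*Proof.* Let $\lambda=2\sqrt d$, $\beta\in(0,1)$ and $\Lambda=\sqrt{\lambda^2+\beta^2}$. For a unit vector $w$, the homogeneous continuous LWE distribution $\mathcal H_{w,\beta}$ is the law of
$$Q=Q_\perp+(I\lambda/\Lambda^2+\xi)\,w.$$
Its three components are independent:

- $Q_\perp$ is a centered Gaussian on $w^\perp$ with variance $1/(2\pi)$ in each direction;
- $I$ is an integer with $\Pr(I=i)\propto e^{-\pi i^2/\Lambda^2}$;
- $\xi\sim N(0,\beta^2/(2\pi\Lambda^2))$.

The *null* distribution is the centered Gaussian on $\mathbb R^d$ with variance $1/(2\pi)$ in each direction.

**Lemma 11 (Bruna, Regev, Song and Tang [4]).** *Let $\beta$ be inverse polynomial in $d$. Suppose that a polynomial-time algorithm distinguishes samples of $\mathcal H_{w,\beta}$, for a uniformly random unit $w$, from null samples with advantage $1-o(1)$. Then there is a polynomial-time quantum algorithm for $\mathrm{GapSVP}$ with a polynomial approximation factor.*

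The next lemma quantifies the blurring. Its proof is in the appendix.

**Lemma 12.** *Let $t\ne0$, let $\rho$ be uniform on $[1,2]$ and independent of $Q_\perp$, and let $U=\rho(Q_\perp+tw)$. Then for every $a\in\mathbb R^d$,*
$$\mathrm{TV}(U,U+a)\le C\|a\|(1+d/|t|).$$

*The reduction.* Let $d^c$, with $c\ge1$, bound the running time of the learner and of its predictor. We stop any computation that exceeds this bound and use a default output. Put $\tau=d^{-c-3}$ and $\beta=\tau^3$, and let $d$ be large.

Given a sample $Q$, draw $\rho\in[1,2]$ and $\sigma\in\{-1,1\}$ uniformly and independently. Set $Y=(1+\sigma)/2$. Obtain $X$ from
$$\rho Q+\sigma\tau e_1$$
by clipping each coordinate to $[-1/\tau,1/\tau]$ and then rounding to a grid, with Euclidean rounding error at most $\tau^2$. Each coordinate of $X$ has $O(\log(1/\tau))\le d$ bits. Define the *score* of a predictor $q$ to be $\mathbb E[(2Y-1)(2q(X)-1)]$.

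*The null case.* Given $\rho$, the laws of $\rho Q\pm\tau e_1$ are Gaussians at total variation distance at most $2\tau$. So every predictor has score at most $2\tau$.

*The planted case.* With probability $1-O(d^{-1/2})$ we have $|w_1|\ge1/d$. Since $\mathcal H_{w,\beta}=\mathcal H_{-w,\beta}$, we may assume $w_1\ge1/d$. Define
$$g(t)=\begin{cases}1/2&|t|\ge3\tau,\\1&\tau/(2d)\le t\le2\tau,\\0&-2\tau\le t\le-\tau/(2d),\end{cases}$$
and interpolate linearly on the three remaining intervals. Let $p^*(x)=g(\langle w,x\rangle)$.

The function $g$ has six breakpoints, so $p^*$ has the required form. For $v\in[1/2,1)$, the set $\{g>v\}$ is an open interval. For $v\in[0,1/2)$, it is the complement of a closed interval. In both cases it is the set on which a quadratic is positive. Hence $p^*\in\mathcal N(h^{(2)})$.

Call a sample *bad* if $|\xi|>\tau^2$ or if clipping changes it. We have $\mathbb E\xi^2\le\tau^6$ and $\mathbb E\|Q\|^2=O(d)$. By Markov's inequality, a sample is bad with probability $O(d\tau^2)\le\tau$.

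Let $t=I\lambda/\Lambda^2+\xi$, and note that $\lambda/\Lambda^2\ge1/(4\sqrt d)$. For a sample that is not bad, there are two cases.

- If $I=0$, then $|\langle w,X\rangle-\sigma\tau w_1|\le3\tau^2$. So $\sigma\langle w,X\rangle\in[\tau/(2d),2\tau]$, and $p^*(X)=Y$.
- If $I\ne0$, then $|t|\ge1/(8\sqrt d)$. So $|\langle w,X\rangle|\ge|t|-2\tau\ge3\tau$, and $p^*(X)=1/2$.

Now condition only on $I\neq 0$ and $\xi$, with $|\xi|\le\tau^2$. By Lemma 12, the laws of $X$ given $\sigma=1$ and given $\sigma=-1$ are at distance $O(d^{3/2}\tau)$. So under this conditioning, $(X,Y)$ is within $O(d^{3/2}\tau)$ of $X$ paired with an independent fair bit.

Let $\mathcal D_w$ be the distribution with the same law of $X$ and with $Y\sim\mathrm{Bernoulli}(p^*(X))$. It is an instance of the kind in the theorem. The two cases, together with the bound on bad samples, show that
$$\mathrm{TV}\big((X,Y),\mathcal D_w\big)=O(d^{3/2}\tau).\tag{8}$$

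Since $\sum_ie^{-\pi i^2/\Lambda^2}\le1+\Lambda$, we have $\Pr(I=0)\ge1/(4\sqrt d)$. Therefore
$$\|p^*-\tfrac12\|_2^2\ge\tfrac14\big(\Pr(I=0)-\tau\big)\ge\frac1{20\sqrt d}.$$
A successful output of the learner thus has $\|\hat p-p^*\|_2\le\frac12\|p^*-\frac12\|_2$. By Cauchy–Schwarz, its score under $\mathcal D_w$ is
$$4\,\mathbb E\big[(p^*-\tfrac12)(\hat p-\tfrac12)\big]\ge2\|p^*-\tfrac12\|_2^2\ge\frac1{10\sqrt d}.$$
By (8), its score under the actual law of $(X,Y)$ is at least $1/(11\sqrt d)$.

*The distinguisher.* Run the learner $d$ times on fresh samples. Estimate the score of each output on $d^2$ further samples. With probability $1-o(1)$, every estimate is accurate to within $1/(50\sqrt d)$. Declare "planted" if some estimate is at least $1/(20\sqrt d)$.

In the null case this happens with probability $o(1)$. In the planted case the runs use at most $d^{c+1}$ samples in total. By (8), their joint law is within $O(d^{c+5/2}\tau)=o(1)$ of that of samples from $\mathcal D_w$. So with probability $1-o(1)$ some run succeeds, and we declare "planted". Lemma 11 completes the proof. $\square$

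## 6 Conclusions and Future Directions

Whenever a representation scaffolds $p^*$ at zero calibration error under every distribution, a second outcome lets us turn it into a small scaffold that tolerates error, in polynomial time. With one outcome this is impossible under a standard lattice assumption. The non-repeatability of individual events therefore has a computational cost, and for linear level sets a single repetition removes it.

Two questions remain. Our polynomials have large degree, and we do not know the best sample complexity attainable in polynomial time. Also, Lemma 4 uses halfspaces only to produce the function $\ell$ in (3). It would be interesting to know whether a constant number of outcomes suffices whenever the level sets come from a class that is efficiently learnable by statistical queries.

## A More Proofs

### A.1 Proof of Proposition 1

Assume (1). Fix a value $v$ of $\hat p$, and let $\{p^*>v\}=\{\langle w,h\rangle>0\}$. The calibration equations give
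$$\mathbb E\big[(p^*-v)\langle w,h\rangle\mathbf 1\{\hat p=v\}\big]=0.$$
The integrand is nonnegative, and it is positive where $\hat p=v$ and $p^*>v$. So $p^*\le v$ almost surely on $\{\hat p=v\}$. The equation for $h_1\equiv1$ then forces $p^*=v$ almost surely on that set.

Conversely, suppose that $B=\{p^*>v\}$ is not a halfspace. Since $h_1\equiv1$, both $B$ and its complement are nonempty, and their images under $h$ cannot be strictly separated by an affine function. These images are finite, so their convex hulls meet. Hence there are distributions $\nu_+$ on $B$ and $\nu_-$ on its complement with $\mathbb E_{\nu_+}h=\mathbb E_{\nu_-}h$.

Choose $v'$ strictly between $\max_{x\notin B}p^*(x)$ and $\min_{x\in B}p^*(x)$. Give each $x$ probability proportional to $(\nu_+(x)+\nu_-(x))/|p^*(x)-v'|$. Then $\mathbb E[(p^*-v')h]$ is a multiple of $\mathbb E_{\nu_+}h-\mathbb E_{\nu_-}h=0$. The constant predictor $v'$ satisfies all the calibration equations and differs from $p^*$ everywhere. So (2) fails. $\square$

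### A.2 Proof of Lemma 12

Write $a=a_\perp+a_0w$ with $a_\perp\in w^\perp$. By the triangle inequality, we may treat the two shifts separately.

Given $\rho$, the component of $U$ in $w^\perp$ is a spherical Gaussian with standard deviation at least $1/\sqrt{2\pi}$. Shifting it by $a_\perp$ costs at most $\|a_\perp\|$ in total variation.

For the shift by $a_0w$, put $\zeta=a_0/t$. We may assume $|\zeta|<1$, since otherwise the bound is trivial. After dividing the $w$-coordinate by $t$, we must compare $(\rho,\rho Q_\perp)$ with $(\rho+\zeta,\rho Q_\perp)$. The first coordinates are uniform on two unit intervals whose intersection has length $1-|\zeta|$.

Given a first coordinate $s$ in this intersection, the second coordinates are distributed as $sQ_\perp$ and $(s-\zeta)Q_\perp$. Both $s$ and $s-\zeta$ lie in $[1,2]$. In each of the $d-1$ independent directions, the two Gaussians are therefore at distance $O(|\zeta|)$. The total distance is at most
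$$|\zeta|+O(d|\zeta|)=O(d\|a\|/|t|).\qquad\square$$
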